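# A Tight Polynomial Approximation Threshold for Active Sequential Hypothesis Testing with Total Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active sequential hypothesis testing* (ASHT), a learner performs noisy actions until it can name the true member of a known set $H$ of hypotheses. A partially adaptive learner fixes the order of its actions in advance and chooses only when to stop. Gan, Jia and Li gave a polylogarithmic approximation for the case where the error must be at most $\delta$ under every hypothesis. When $\delta$ bounds the error averaged over a uniform prior, their guarantee carries an extra factor $1+|H|\delta^2$. We show that a polynomial factor is unavoidable. Under the randomized Exponential Time Hypothesis, no efficient algorithm achieves ratio $(|H|\delta^2)^{2/7-\varepsilon}$, even when every outcome is a coin of bias $1/3$ or $2/3$. We also give an algorithm whose ratio is $|H|^{2/7}$ up to logarithms. For fixed error and noise levels, the optimal exponent is therefore exactly $2/7$.

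## 1 Introduction

A learner must identify an unknown hypothesis from a finite set $H$. It may repeat actions from a set $A$, and it knows the outcome distribution of each action under each hypothesis. It wants to use few actions in expectation and to err with probability at most $\delta$. The error requirement has two natural readings. Under *PAC error*, it applies to each hypothesis separately. Under *total error*, it applies on average over the prior.

Gan, Jia and Li [1] gave the first approximation algorithms for this problem, with ratios independent of $|A|$. For $s$-separated instances, their PAC guarantees are polylogarithmic in $|H|$. Their total-error guarantee for the uniform prior (Theorem 3 of [1]) is
$$O\big(s^{-1}(1+|H|\delta^2)\log(|H|/\delta)\log|H|\big).$$
At a constant error level this is nearly linear in $|H|$. The factor $1+|H|\delta^2$ enters when their analysis compares a tree that may err with one that may not, so one might expect a better analysis to remove it.

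For partially adaptive algorithms, *the factor can be reduced but cannot be removed*. A total-error budget lets the learner choose which hypotheses to give up on. The remaining hypotheses then share one action sequence, and choosing them well resembles finding a dense subgraph. Table 1 summarizes our bounds.

| | Error requirement | Achievable ratio | Ratio ruled out |
|---|---|---|---|
| [1] | PAC | polylogarithmic | none |
| [1] | total | $1+n\delta^2$ | none |
| This work | total, $\delta$ fixed | $n^{2/7}$ | $n^{2/7-\varepsilon}$ |
| This work | total, $\delta=\Theta(n^{-a})$, $a<1/2$ | $\min\{(n\delta)^{2/7},(n\delta^2)^{1/3}\}$ | $(n\delta^2)^{2/7-\varepsilon}$ |

*Table 1: Partially adaptive ASHT with $n=|H|$ and fixed $s$. Logarithmic factors are omitted from the polynomial ratios.*

**Related Work.** Three lines of research bear on our results.

(a) **Hypothesis Testing and Decision Trees.** ASHT goes back to Chernoff [2]; see also [3]. The partially adaptive algorithm of [1] builds on submodular ranking [4, 5]. Noiseless identification without errors admits logarithmic approximations, and its known hardness is at most logarithmic [6, 7]. Polynomial hardness is known when tests obey precedence constraints, under a planted dense subgraph conjecture [8]. Maximizing the number of classes created by a given number of tests is studied in [9]. We know of no earlier polynomial lower bound for ASHT.

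(b) **Dense Subgraphs.** Chlamtáč, Dinitz and Makarychev [10] approximate Minimum $k$-Union with exponent $1/4+\varepsilon$, which is tight under an average-case conjecture. We borrow their strategy of guessing part of the optimum and then solving a density problem. Our threshold rounding follows Charikar [11].

(c) **Agreement Testing.** Our reduction starts from the random local views of Dinur and Manurangsi [12]. We extend their agreement theorem from single labels to long lists, using the $\alpha$-maximal subgraphs of Tomon [13]. Testing labels against a sparse random set of answers is familiar from hardness proofs for covering problems, such as [14].

## 2 Model

We use the model of [1], with a uniform prior on $n=|H|\ge2$ hypotheses and with $\delta\in(0,1/4)$. Under hypothesis $h$, action $a$ returns an independent Bernoulli or unit-variance Gaussian outcome with known mean $\mu(h,a)$. Action $a$ *separates* $h$ and $h'$ if $\mu(h,a)\ne\mu(h',a)$.

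**Assumption 1.** Every two hypotheses are separated by some action. The squared difference of two means is within a constant factor of the KL divergence between the corresponding outcomes.

An instance is **$s$-separated** if, for each action, every nonzero KL divergence between two hypotheses is at least $s$.

**Definition 1.** A **partially adaptive** algorithm consists of a fixed action sequence $\sigma$, a possibly randomized stopping time $T$, and a final guess. It has **$\delta$-total-error** if the guess is wrong with probability at most $\delta$ for a uniformly random hypothesis. We write $\mathrm{OPT}$ for the infimum of $\mathbb E[T]$ over such algorithms.

A *noiseless policy* follows a fixed sequence, observes the means themselves, and stops deterministically at time $T_h$ under $h$. Its *leaves* are the sets of hypotheses with the same transcript. Its *total cost* is $\sum_hT_h$. A policy with $L$ leaves can guess $L$ hypotheses correctly, and no more.

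**Observation 1.** A $\delta$-total-error algorithm $(\sigma,T)$ induces a distribution over noiseless policies with sequence $\sigma$. They have at least $(1-\delta)n$ leaves in expectation, and their expected total cost is $n\,\mathbb E[T]$.

To see this, generate each outcome from its mean and an independent seed, and condition on the seeds and on the algorithm's coins.

## 3 Our Approximation Bounds

The *randomized Exponential Time Hypothesis* (ETH) says that no bounded-error algorithm decides 3SAT formulas of size $N_0$ in time $2^{o(N_0)}$.

**Theorem 1.** Assume randomized ETH. Fix $\varepsilon>0$ and rationals $\delta_0\in(0,1/4)$ and $a\in[0,1/2)$, and let $\delta=\delta_0/\lceil n^a\rceil$. No algorithm running in time $\mathrm{poly}(n,|A|)$ finds a partially adaptive $\delta$-total-error algorithm of expected cost $O\big((n\delta^2)^{2/7-\varepsilon}\big)\,\mathrm{OPT}$. This holds even if all outcomes are Bernoulli with means in $\{1/3,2/3\}$.

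**Theorem 2.** For every $s$-separated instance, one can compute in polynomial time a partially adaptive $\delta$-total-error algorithm of expected cost
$$\big(1+s^{-1}\log(n/\delta)\big)\Big(1+\min\big\{(n\delta)^{2/7},(n\delta^2)^{1/3}\big\}\Big)(\log 2n)^{O(1)}\cdot\mathrm{OPT}.$$

Three remarks help to place these results.

1. *Tightness.* For fixed $\delta$ and fixed $s\le(\ln2)/3$, the theorems match at exponent $2/7$. Theorem 1 also gives polynomial hardness for every $a<1/2$. At $a=1/2$ the bound of [1] is already polylogarithmic.
2. *Source of the hardness.* The difficulty lies in choosing the action sequence. Theorem 1 holds even if the best stopping rule for that sequence is supplied for free.
3. *Number of actions.* The hard instances have up to $2^{n^{\varepsilon'}}$ actions, for an arbitrarily small $\varepsilon'>0$. The running time may be polynomial in this number. As in [1], the ratios under discussion do not depend on $|A|$.

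Section 4 proves Theorem 1 and Section 5 proves Theorem 2, with the supporting proofs in the appendices. Notation is local to each of the two arguments.

## 4 The Lower Bound

**Background: PCPs and Agreement.** We start from the quasi-linear PCP theorem.

**Theorem 3** ([15]; see Theorem 2.11 of [16]). A 3SAT formula of size $N_0$ can be mapped in polynomial time to a 2-CSP with $N\le N_0(\log N_0)^{O(1)}$ variables, a constant-size alphabet $\Sigma$, and a regular constraint graph of constant degree. If the formula is satisfiable, so is the CSP. Otherwise every assignment violates at least a constant fraction $\varepsilon_0$ of the constraints.

By taking copies, assume $N\ge N_0$. Choose $p=(\log N)^{-\Theta(1)}$ so that $pN=o(N_0)$. Fix a large constant $D$ and set
$$K=\left\lceil\frac{(2+3a)D}{1-2a}\right\rceil\ge 2D,\qquad k=Q^K,$$
where $Q$ is the power of two in $[N,2N)$.

Sample $D$ *parts* of $k$ *views* each. A view contains each variable independently with probability $p$. A *label* is a view together with an assignment to its variables that satisfies all constraints inside it. With probability $1-o(1)$ there are $2^{O(pN)}$ labels.

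A *tuple* $e=(e_1,\dots,e_D)$ consists of one view from each part, and $I_e$ denotes their intersection. Given a set $V$ of labels, a string in $\Sigma^{I_e}$ is a *collision* if it is the restriction of two labels of $V$ at different views of $e$. Let $c_e(V)$ be the number of collisions.

**Lemma 1** (List agreement). Suppose the formula is unsatisfiable. With probability $1-o(1)$, every set $V$ of at most $k^2$ labels satisfies
$$\mathbb E_e\,c_e(V)\le \sqrt N\,|V|/k^2,$$
where $e$ is a uniformly random tuple.

The proof is in Appendix A. The agreement theorem of [12] concerns one label per view. We need nearly $k$ labels per view, and sampling one label from each list would lose the square of the list size.

**Challenge.** We would like to reward the learner only for actions that agree with each other. However, any action that splits a set of hypotheses already lowers the total error. We therefore arrange hypotheses in groups with $D$ unknown coordinates, so that learning only some coordinates earns little. Larger groups suppress these partial rewards better, but they also increase $n$. For a gap of about $R$ at constant $\delta$, we use about $R^3$ groups of size about $\sqrt R$. This gives the exponent $2/7$.

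**The Instance.** Set
$$\beta=Q^{-2D},\qquad M=kQ^{4D},\qquad \Gamma=\beta MQ^D=kQ^{3D},\qquad R=Q^{2D-3}.$$
Create $M$ *groups*. Group $\gamma$ contains the hypotheses $(\gamma,x)$ for $x\in[Q]^D$, which makes $n_0=MQ^D$ hypotheses in all. Independently for each group, draw:

- a uniform tuple $e^\gamma$;
- a set $\Phi_\gamma\subseteq\Sigma^{I_{e^\gamma}}$ containing each string independently with probability $\beta$.

A label *opens* coordinate $j$ of $\gamma$ if its view is $e^\gamma_j$ and its restriction to $I_{e^\gamma}$ lies in $\Phi_\gamma$.

Let $n$ be the least integer with $n\delta_0/\lceil n^a\rceil\ge n_0-M-\Gamma/4$. Add $n-n_0$ singleton groups, and let $m_0=M+n-n_0$ be the number of groups. Then
$$m_0+\Gamma/4-1\le(1-\delta)n\le m_0+\Gamma/4. \tag{1}$$
Since $n=\Theta\big(Q^{(K+5D)/(1-a)}\big)$, the choice of $K$ gives
$$n=O(k\Gamma),\qquad n\delta^2=O(Q^{7D+2}). \tag{2}$$

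Each action reads one bit, and its outcome equals that bit with probability $2/3$. There are three kinds of action.

- An *index action* reads a bit of the group's index.
- A *label action* $(\ell,b)$ reads bit $b$ of $x_j$ if the label $\ell$ opens coordinate $j$ of the true group. Otherwise it reads $0$.
- A *private action* reads a bit of $x$ in one specified group, and reads $0$ elsewhere. We regard it as opening all coordinates of that group.

Assumption 1 holds, and $s=(\ln2)/3$. The instance can be built in time $2^{O(pN)}=2^{o(N_0)}$.

**Proof of Theorem 1.** For $1\le j\le D$, let $t_j=RkQ^{j-D}$. Given a sequence $\sigma$, let $U_j(\sigma)$ be the number of groups in which its first $t_j$ actions open at least $j$ coordinates. Put
$$W(\sigma)=\sum_{j=1}^DQ^jU_j(\sigma).$$
Appendix B proves three statements.

(A) Every $\delta$-total-error algorithm $(\sigma,T)$ satisfies $n\,\mathbb E[T]\ge Rk\,\big(\Gamma/4-1-W(\sigma)\big)$.

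(B) If the formula is unsatisfiable, then with probability $1-o(1)$ every $\sigma$ has $W(\sigma)=O(\Gamma/Q)$.

(C) If the formula is satisfiable, then with probability $1-o(1)$ we have $n\cdot\mathrm{OPT}=O(k\Gamma\log^2n)$.

Suppose the approximation in Theorem 1 exists. By (2), its ratio is $O(R/Q)$ once $D$ is large enough. Run it, and accept if the returned sequence has $W(\sigma)>\Gamma/8$. This test needs only the first $Rk$ actions.

By (B), unsatisfiable formulas are rejected with probability $1-o(1)$. For a satisfiable formula, (C) gives
$$n\,\mathbb E[T]=O(Rk\Gamma\log^2 n/Q)=o(Rk\Gamma),$$
so (A) forces acceptance. We have decided 3SAT in time $2^{o(N_0)}$, a contradiction. ∎

## 5 Partially Adaptive Algorithm

Write $x\lesssim y$ if $x\le(\log 2n)^{O(1)}y$. Let $n'=8\delta n$, and let $C$ be the least integer exceeding $\min\{n'^{2/7},(n'^2/n)^{1/3}\}$. The main work is a noiseless statement.

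**Proposition 1.** Suppose some noiseless policy has $L\ge(1-2\delta)n$ leaves and total cost at most $\Lambda$. Given $L$ and $\Lambda$, one can find in polynomial time a sequence and a randomized noiseless stopping rule with at least $L$ leaves in expectation and expected total cost $\lesssim C\Lambda$.

Here $L\ge2$, so every hypothesis takes at least one action and $\Lambda\ge n$. An action whose mean is determined by the earlier means can be deleted from any sequence. We may therefore assume that sequences have fewer than $n$ actions and that $\Lambda\le2n^2$.

**Background: Schedules and Plans.** A *schedule* assigns release times, each at least $1$, to some actions. It has *rate* at most $\rho$ if at most $\rho t$ actions are released by each time $t$. After sorting by release time, an action released at time $t$ has position at most $\rho t$. Merging schedules at most adds their rates.

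We maintain a partition $\mathcal P$ of $H$ and one *public* schedule of rate at most $1$. A *plan* consists of a further schedule and a refinement $\mathcal Q$ of $\mathcal P$. For each $h$, consider the members of its $\mathcal P$-class that lie in other $\mathcal Q$-classes. Let $\tau_h$ be the first time by which the two schedules separate $h$ from all of them, with $\tau_h=0$ if there are none.

- The plan's *cost* is $\sum_h\tau_h$.
- Its *gain* is $|\mathcal Q|-|\mathcal P|$.
- Its *rate* is that of its own schedule.

When plans are applied in succession, their gains add, and their rates and costs at most add.

Let $Y=C\Lambda$, and let $\Delta=L-|\mathcal P|$ be the current deficit. The *price* of a plan with positive gain is
$$\frac{\text{rate}}{\min\{1,\text{gain}/\Delta\}}+\frac{\text{cost}}{Y\cdot\text{gain}/\Delta}.$$
A plan is *good* if its price is $\lesssim1$. A class, and each of its members, is *active* if the class is not a singleton.

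**Our Algorithm.** Appendix C describes a polynomial-size family of candidate plans.

> **Algorithm 1**
> 1. Set $\mathcal P=\{H\}$, with an empty public schedule.
> 2. While $\Delta\ge2\delta n$, apply the candidate of least price.
> 3. If $\Delta>0$, let $H'$ be the set of active hypotheses. Build the public schedule as follows: for $t=1,2,\dots$, release at time $t$ the action whose mean has the largest entropy given the earlier public means, under the uniform distribution on $H'$. End when all of $H'$ is separated. Refine $\mathcal P$ by the public actions released by time $Y/n$.
> 4. While $\Delta>0$, apply the candidate of least price.
> 5. Merge and sort all schedules. Stop once the consistent hypotheses lie in one class of the final partition. If the last refinement was a candidate whose gain exceeded the deficit $\Delta$ before it, use that refinement only with probability $\Delta/\text{gain}$.

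**Lemma 2.** In every iteration of Steps 2 and 4, some candidate is good.

**Analysis.** Lemma 2, proved in Appendix C, implies Proposition 1. Over all plans but the last, the ratios $\text{gain}/\Delta$ sum to at most $1+\ln n$. These plans therefore have total rate $\lesssim1$ and total cost $\lesssim Y$. The last plan has rate $\lesssim1$ and expected cost $\lesssim Y$. Step 3 costs at most $Y$. The sorted sequence thus has expected total cost $\lesssim Y$, and there are at least $L$ leaves in expectation.

**Proof of Theorem 2.** Apply Observation 1 to an algorithm of cost at most $2\,\mathrm{OPT}$, and condition on having at least $(1-2\delta)n$ leaves. By Markov's inequality this event has probability at least $1/2$. Conditioning does not lower the expected number of leaves, and it at most doubles the expected cost. Each remaining policy has total cost at least $n$, so $\mathrm{OPT}=\Omega(1)$.

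Run Algorithm 1 for every $L$ and every power of two $\Lambda\in[n,2n^2]$, and evaluate the results exactly. By Proposition 1, some mixture of them has error at most $\delta$ and expected cost $\lesssim C\cdot\mathrm{OPT}$. A linear program finds a cheapest such mixture, supported on at most two results.

With probability $1/n$, use instead a policy that separates all hypotheses in fewer than $n$ actions. This adds $O(1)$ to the cost and lowers the error to at most $\delta-\delta/n$. Interleave the three sequences, so that only the stopping rule is random. This loses a factor of three.

Finally, repeat each action $O(1+s^{-1}\log(n/\delta))$ times and round the empirical mean to the nearest possible mean. Distinct means differ by $\Omega(\sqrt s)$. By Hoeffding's inequality, the probability that any of the at most $3n$ roundings fails can be made at most $\delta/n$. Failures add only $O(1)$ repeated actions in expectation. ∎

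## 6 Conclusions

For fixed error and noise levels, partially adaptive ASHT with total error has approximation threshold $|H|^{2/7}$ under randomized ETH. Averaging the error over the prior thus turns a polylogarithmically approximable problem into a polynomially hard one.

Three questions remain open here. Our two exponents do not match when $\delta$ is polynomially small. The lower bound uses superpolynomially many actions. It also relies on the action sequence being fixed, so it says nothing about the fully adaptive half of Theorem 3 of [1].

## Appendix A: Proof of Lemma 1

Define $\alpha=\Theta(1)$ by $k^{2\alpha}=N^{1/4}$. Choose an integer $r=O(\log\log N)$ with $(1+\alpha)^{-r}\ln k^2\le1/2$. Set
$$t=\lceil p^{-2}\ln(4/\varepsilon_0)\rceil,\qquad \eta=\varepsilon_0/(8t^2),\qquad q=\lceil p^{-2rD}\ln(2/\eta)\rceil.$$
Each of $t$, $1/\eta$ and $q$ is $N^{o(1)}$. With probability $1-o(1)$, the views have two properties.

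- **(P1)** Take any $q$ disjoint sets of at most $2rD$ views each. All but $\eta N$ variables lie in every view of at least one of these sets.
- **(P2)** Take any $t$ views. All but an $\varepsilon_0/2$ fraction of the constraints lie inside at least one of them.

For (P1), variables fail independently with probability at most $\eta/2$. Hoeffding's inequality bounds the failure probability of one choice by $e^{-\eta^2N/2}$. For (P2), the expected uncovered fraction is at most $\varepsilon_0/4$, and each variable affects it by $O(1/N)$. McDiarmid's inequality gives failure probability $e^{-\Omega(N)}$. In both cases there are only $\exp(N^{o(1)})$ choices, so a union bound applies.

**The collision graph.** Suppose $V$ violates the lemma. For each tuple $e$ and each of its collisions, join one pair of labels witnessing that collision by an edge of weight $k^{2-D}$, *tagged* $e$. Let $w(X)$ be the weight of the edges inside $X$. Then $w(V)>\sqrt N|V|$.

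The edges with a given tag form a matching, and two distinct views lie together in at most $k^{D-2}$ tuples. Hence:

> $(*)$ For a label $\ell$ and a view $v$ other than its own, the edges at $\ell$ whose tags contain $v$ have total weight at most $1$.

Choose a nonempty $X\subseteq V$ maximizing $d=w(X)/|X|^{1+\alpha}$. Then $d\ge N^{1/4}$. From now on we work inside $X$. For $Y\subseteq X$, the edges meeting $Y$ have weight
$$w(X)-w(X\setminus Y)\ge d|X|^\alpha|Y|. \tag{3}$$
Taking $Y$ to be a single label and using $(*)$ shows that $X$ contains labels at $d\ge t$ or more distinct views.

**Short walks avoid any small set of views.** Let $F$ be a set of at most $N^{1/8}$ views, and call an edge *clean* if its tag avoids $F$. Let $Y$ be a set of labels whose views lie outside $F$. Let $Y^+$ consist of $Y$ and its neighbors along clean edges. These neighbors also have views outside $F$. By maximality, (3) and $(*)$,
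$$d|Y^+|^{1+\alpha}\ge w(Y^+)\ge(d|X|^\alpha-|F|)\,|Y|\ge(1-N^{-1/8})\,d|X|^\alpha|Y|.$$
Therefore
$$\ln\frac{|X|}{|Y^+|}\le\frac{\ln(|X|/|Y|)+2N^{-1/8}}{1+\alpha}.$$
Start from one label and iterate $r$ times. The logarithm drops to at most $1/2+o(1)<\ln2$, so we reach more than half of $X$. Consequently, any two labels with views outside $F$ are joined by a clean walk of length at most $2r$.

**Decoding.** Take two labels of $X$ at distinct views $u,u'$. Construct $q$ walks between them in turn. For each walk, let $F$ contain all views other than $u,u'$ that occur in the tags of earlier walks. This is allowed because $2rDq\le N^{1/8}$ for large $N$. Apart from $u$ and $u'$, the walks use disjoint sets of at most $2rD$ views.

Consider a variable of $u\cap u'$ that lies in all the views of one walk. It belongs to $I_e$ for every tag $e$ on that walk, so its value is constant along the walk. By (P1), the two labels disagree on at most $\eta N$ variables.

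Now take $t$ labels of $X$ at distinct views. At most $t^2\eta N=\varepsilon_0N/8$ variables receive conflicting values from them. By regularity, these variables meet at most an $\varepsilon_0/4$ fraction of the constraints. Give every other assigned variable its common value, and complete the assignment arbitrarily. By (P2), it violates at most a $3\varepsilon_0/4$ fraction of the constraints. This contradicts Theorem 3. ∎

## Appendix B: Proofs of Steps (A), (B) and (C)

**Step (A).** Fix a noiseless policy with sequence $\sigma$. A *cell* is a nonempty intersection of a leaf with a group. There are at least as many cells as leaves.

A cell that stops before any coordinate of its group is opened is the whole group. There are at most $m_0$ such cells.

Consider a cell that stops at time $T$ with exactly $j\ge1$ coordinates open. Its transcript depends only on those coordinates, so it has at least $Q^{D-j}$ members. The sets of open coordinates are nested in time, so each group has at most $Q^j$ cells of this kind. If $T\le t_j$, the group is counted by $U_j(\sigma)$. If $T>t_j$, the cell contributes more than $t_jQ^{D-j}=Rk$ to the total cost. Thus
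$$\#\text{leaves}\le m_0+W(\sigma)+\frac{\text{total cost}}{Rk}.$$
Take expectations, and apply Observation 1 and (1). ∎

**Step (B).** Fix views satisfying Lemma 1, an index $j$, and a set $V$ of at most $t_j\le k^2$ labels. We bound the probability that $V$ opens at least $j$ coordinates of a random group.

Some collision lies in $\Phi_\gamma$ with probability at most $\beta\sqrt N\,t_j/k^2$.

Given $e^\gamma$, the restrictions that are not collisions form disjoint sets for different coordinates. They therefore open the coordinates independently. Each coordinate is opened in this way with probability at most $\beta$ times the number of labels of $V$ at its view. The $D$ views are independent, and that number has mean at most $t_j/k$. The total probability is thus at most
$$\pi_j=\beta\sqrt N\,t_j/k^2+2^D(\beta t_j/k)^j.$$

Groups are independent. By a Chernoff bound, $V$ opens $j$ or more coordinates in at least $6M\pi_j+Nt_j$ groups with probability at most $2^{-Nt_j}$. There are $2^{o(Nt_j)}$ choices of $V$. Private actions affect at most $t_j$ further groups. So, with probability $1-o(1)$, all $\sigma$ and $j$ satisfy
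$$U_j(\sigma)\le6M\pi_j+(N+1)t_j.$$
It remains to multiply each term by $Q^j$:
$$Q^j(N+1)t_j\le2Q^{D+1}Rk=2\Gamma/Q^2,$$
$$Q^jM\beta\sqrt N\,t_j/k^2\le\Gamma\sqrt N\,R/k\le\Gamma/Q^2,$$
$$Q^jM(\beta t_j/k)^j=MQ^{-j(D+2-j)}\le MQ^{-D-1}=\Gamma/Q.$$
Summing over $j$ proves the claim. ∎

**Step (C).** Restrict a satisfying assignment to each view, obtaining $Dk$ labels. They open every coordinate of $\gamma$ whenever the assignment's restriction to $I_{e^\gamma}$ lies in $\Phi_\gamma$. This happens independently for each group with probability $\beta$. With probability $1-o(1)$, we can therefore select $\beta M/2$ fully opened groups.

Perform the index actions, and stop unless the decoded group is a selected one. If it is, perform the $Dk\log_2Q$ actions of these labels. Repeat each action $O(\log n)$ times, so that all majority votes are correct with probability at least $1-n^{-2}$.

The expected number of correctly guessed hypotheses is at least
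$$m_0+(\beta M/2)(Q^D-1)-1\ge m_0+\Gamma/4,$$
which suffices by (1). The selected groups contain $\Gamma/2$ hypotheses. Hence $n\,\mathbb E[T]=O\big((n+k\Gamma)\log^2n\big)$, and (2) finishes the proof. ∎

## Appendix C: Proof of Lemma 2

Let $\mathcal A^*$ be the policy promised in Proposition 1, with actions $a_1,a_2,\dots$ and stopping times $T_h$. *Running $\mathcal A^*$ on some classes* means cutting those classes along its leaves. The cost of the run is the sum of $T_h$ over their members. Releasing $a_i$ at time $Ci$ turns the run into a plan of rate at most $1/C$, at no more than $C$ times that cost. On all active classes together, the gain is at least $\Delta$.

Each plan constructed below is determined by at most one guessed action or class and a constant number of numerical parameters. These can be taken to be polynomially bounded integers or powers of two. The candidates are the results of trying all choices and discarding those that fail.

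### C.1 Two Subroutines

**Lemma 3.** Let $X$ be a union of classes. Suppose some plan that splits only classes in $X$ has rate at most $\rho$, cost at most $\lambda$, and gain at least $\gamma\ge1$. Then we can find a plan with gain $\gamma'$, where $\gamma\lesssim\gamma'\le|X|$, with rate $\lesssim\rho\gamma'/\gamma$ and cost $\lesssim\lambda\gamma'/\gamma$. In particular, this plan is good if
$$\rho\lesssim\gamma/\Delta,\qquad\lambda\lesssim Y\gamma/\Delta,\qquad\rho|X|\lesssim\gamma. \tag{4}$$

*Proof.* Let $t$ range over $\frac12,1,2,4,\dots$, up to $\Theta(n\lambda)$. Use variables $x_{a,t}\ge0$ with $x_{a,1/2}=0$, variables $\tau_h\ge0$, and symmetric variables $d_{hh'}\in[0,1]$ for pairs in a common class of $X$. Require
$$\sum_ax_{a,t}\le\rho t,\qquad\sum_h\tau_h\le\lambda,\qquad d_{hh'}\le\frac{\tau_h}{t}+\sum_{a\text{ separates }h,h'}x_{a,t}.$$
Impose the last constraint only when the public schedule has not separated the pair by time $t$. Also require $d$-weight at least $\gamma$ for every forest consisting of one spanning tree of each class in $X$.

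The promised plan gives a feasible solution: $x$ indicates the released actions, and $d$ indicates the pairs that are split. The ellipsoid method finds a solution, with a minimum spanning tree computation as the separation oracle.

Let $\gamma(\theta)$ be the gain from splitting the classes into the components of the graph $\{d_{hh'}\le\theta\}$. The minimum forest has weight $\int_0^1\gamma(\theta)\,d\theta$. The integrand is nonincreasing and at most $n$. So some power of two $\theta\in[1/(8n),1/2]$ has $\theta\gamma(\theta)\gtrsim\gamma$. Use this partition, and put $\gamma'=\gamma(\theta)$.

For each $t\ge1$, consider the pairs whose sum of $x_{a,t}$ is at least $\theta/2$. Greedy set cover separates them with $O(\rho t\log n/\theta)$ actions. Release these at time $t$. The resulting rate is $O(\rho\log n/\theta)$.

Given $h$, take the least $t\ge2\tau_h/\theta$ in the range. Every classmate $h'$ in another component has $d_{hh'}>\theta$, so it is separated from $h$ by time $t$. If $t=1/2$, there is no such $h'$. Otherwise $t<4\tau_h/\theta$. The cost is thus at most $4\lambda/\theta$. Since $1/\theta\lesssim\gamma'/\gamma$, the lemma follows. ∎

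This already handles Step 2 of Algorithm 1. The number of active hypotheses is at most
$$2(n-|\mathcal P|)\le2(\Delta+2\delta n).$$
During Step 2 this is at most $4\Delta$. So (4) holds for the active set with $\rho=1/C$, $\lambda=Y$ and $\gamma=\Delta$. After Step 2, the same bound gives $|H'|\le n'$.

For the rest of the appendix we consider Step 4. Put $B=\min\{Y/\Delta,\ n'/C\}$.

**Lemma 4.** Let $X$ be a union of classes, and let $1/C\lesssim\psi\le1$. Suppose that running $\mathcal A^*$ on some classes in $X$ has gain at least $\psi\Delta\ge1$ and cost $\lambda^*\lesssim\psi\Lambda$. If $|X|\lesssim\psi C\max\{\Delta,B\}$, then we can find a good plan.

*Proof.* If $\Delta\ge B$, apply (4) with $\rho=1/C$. So assume $\Delta<B$. Set $\gamma=\psi\Delta$ and $\tau=\lceil\lambda^*/B\rceil$.

Call a class *large* if it has more than $2B$ members, and *small* otherwise. For a refinement $\mathcal Q$ of the classes in $X$, define
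$$\Psi=|X|-\#\{\mathcal P\text{-classes in }X\}-\sum_{S\in\mathcal Q\text{ large}}(|S|-1).$$
This is the gain we would have after also splitting all small classes into singletons. It never decreases under refinement. While $\Psi<\gamma/2$, refine by an action that raises $\Psi$ by at least $\gamma/(2\tau)$ or increases the number of large classes.

Such an action exists. Suppose not. An action that left some large class with no large part would raise $\Psi$ by at least $\gamma/2$. So every action leaves exactly one large part of each large class, and it moves fewer than $\gamma/(2\tau)$ hypotheses out of these parts in total. Each large class therefore retains a *core* of more than $B$ members that agree on $a_1,\dots,a_\tau$. The run cannot split a core, since that would cost more than $B\tau\ge\lambda^*$. Its gain is then less than $\Psi+\gamma/2<\gamma$, a contradiction.

Before the last step, the number of large classes never falls. We therefore use at most $\tau+|X|/B+1$ actions. Since $\Lambda/B\ge C/2$, this is $\lesssim\psi\Lambda/B$. Release them at time $2\Lambda/B$. The rate is $\lesssim\psi$, and the cost is at most $2|X|\Lambda/B\lesssim\psi Y$. If the gain is at least $\gamma/4$, this plan is good.

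Otherwise, select small active classes one at a time until $J=\sum(|S|-1)$ reaches $\gamma/4$. Their total size is at most $\min\{2J,3B\}$. Put $j=\min\{J,\Delta\}$. By Assumption 1, at most $j$ further actions gain at least $j$ on these classes. Release them at time $\Delta$. This adds rate at most $j/\Delta$ and cost at most
$$\Delta\min\{2J,3B\}\le3Bj\le3Yj/\Delta.$$
Since $j\ge\gamma/4$, the combined plan is good. ∎

### C.2 Preparing the Case Analysis

If $\max\{\Delta,Y/\Delta\}\ge n'/C$, apply Lemma 4 to the active set with $\psi=1$. Otherwise $Cn\le Y<(n'/C)^2$, and the definition of $C$ forces $n'\le C^{7/2}$. Using also $\Delta>CY/n'$ and $n'<2n$, we may assume
$$n'/C\le C^{5/2},\qquad C^2/2\le\Delta\le C^{5/2},\qquad B=Y/\Delta\le C^{5/2}. \tag{5}$$

**Predictions.** The public actions released by time $t$ partition $H'$. *Predict* the mean of action $a$ to be its most common value in each part. Let $Z(a,t)$ be the set of mispredicted hypotheses. Then
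$$|Z(a,t)|\le n'\log_2 n/t. \tag{6}$$
Indeed, the greedy conditional entropies in Step 3 are nonincreasing and sum to at most $\log_2n$. Also, the entropy of a variable in bits is at least the probability that it differs from its mode.

**A uniform family of classes.** For a class $S$, let $g_S$ be the gain of $\mathcal A^*$ on $S$, capped at $\Delta$, and let $\lambda_S$ be its cost. Then $\sum_Sg_S\ge\Delta$. Discarding the classes with $\lambda_S>2\Lambda g_S/\Delta$ loses at most $\Delta/2$ of this sum.

Bucket the rest by powers of two, and take a subfamily if necessary. This gives a family $\mathcal F$ of $m$ classes and numbers $g,G$ such that every $S\in\mathcal F$ satisfies
$$g\le g_S<2g,\qquad G\le|S|<2G,\qquad \lambda_S\le4\Lambda g/\Delta\le4\Lambda/m,$$
and such that $\Delta\lesssim mg\le\Delta$.

Put $t_1=\lceil16\Lambda/(mG)\rceil\le17\Lambda/(mG)$. At most $G/4$ members of any $S\in\mathcal F$ have $T_h>t_1$. Hence:

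> $(\dagger)$ If more than $G/4$ members of $S\in\mathcal F$ agree on $a_1,\dots,a_{t_1}$, then they lie in one leaf of $\mathcal A^*$.

### C.3 The Three Cases

**Case 1: $g\le\sqrt C$.** By $(\dagger)$, every class in $\mathcal F$ is split by one of the first $t_1$ actions. So some action splits $j=\lceil m/t_1\rceil\le\Delta$ classes of size less than $2G$. Release it at time $\Delta/j$, and split $j$ such classes.

The gain is at least $j$, the rate is at most $j/\Delta$, and the cost is at most $2G\Delta$. The plan is good because
$$G\Delta^2\lesssim Gm^2g^2\le CGm^2\le17Ym/t_1\le17Yj.$$

**Case 2: $t_1^2\le C/\log_2n$.** For $i\le t_1$, put $Z_i=Z(a_i,Y/n)$. By Step 3, each class has a single prediction for each action at this time. By (6),
$$|Z_i|\le n'\log_2n/C\le2\Lambda\log_2n/C.$$
Since $\Lambda\le t_1mG/16$, the set $Z=\bigcup_iZ_i$ has at most $mG/8$ members. Retain the classes of $\mathcal F$ with at most $G/2$ members in $Z$. At least $m/2$ are retained. In each, the members outside $Z$ share one leaf by $(\dagger)$, so at least $g$ other leaves meet the class inside $Z$.

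Let $Z_i'$ consist of the members of retained classes whose first misprediction is at $a_i$. Let $\gamma_i$ count the class–leaf intersections that meet $Z_i'$, and let $\lambda_i=\sum_{h\in Z_i'}T_h$. We have $\sum_i\gamma_i\ge mg/2$ and $\sum_i\lambda_i\le\Lambda$. Some $i$ therefore satisfies $\gamma_i\ge mg/(4t_1)+mg\lambda_i/(4\Lambda)$. In particular,
$$\gamma_i\gtrsim\Delta/t_1\ge\Delta/\sqrt C,\qquad\lambda_i\lesssim\Lambda\gamma_i/\Delta.$$

First split every class by $a_i$, released at time $\sqrt C$. This has rate at most $1/\sqrt C$ and cost at most $n\sqrt C\le Y/\sqrt C$. If its gain $\gamma_0$ is at least $\gamma_i/2$, it is good.

Otherwise, note that $X=Z_i$ is a union of the new classes. At most $\gamma_0$ of them meet $Z_i'$, because every retained class has a part outside $Z_i$. Consider the following plan on $X$. Release each $a_l$ at time $Cl$, separate $Z_i'$ from the rest of $X$, and cut $Z_i'$ along the leaves of $\mathcal A^*$. The first separation is complete by time $Ct_1$.

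This plan has rate at most $1/C$ and gain at least $\gamma_i-\gamma_0\ge\gamma_i/2$. Its cost is at most
$$C\lambda_i+Ct_1|Z_i|\lesssim C\lambda_i+Y/t_1\lesssim Y\gamma_i/\Delta.$$
By (5), $|X|\lesssim C^{5/2}\le2\sqrt C\,\Delta\lesssim C\gamma_i$. Thus (4) holds. The plan found by Lemma 3 has gain $\gtrsim\Delta/\sqrt C$, so it remains good when combined with the first split.

**Case 3: neither Case 1 nor Case 2 holds.** By (5), $m\le\Delta/g\le C^2$. Also $mG\le17\Lambda/t_1\lesssim\Lambda/\sqrt C$, so
$$\frac Gg\lesssim\frac{mG}{\Delta}\lesssim\frac{B}{C^{3/2}}\le C. \tag{7}$$

Now put $Z_i=Z(a_i,Ci)$, so that $|Z_i|\lesssim C^{5/2}/i$. A *type* is a pair $(t,z)$ of powers of two between $1$ and $n$. There are $\kappa=O(\log^2 2n)$ types. For $S\in\mathcal F$, define
$$I_S(t,z)=\{i\in[t,2t):\ z\le|Z_i\cap S|<2z\}.$$
Call the type *heavy* for $S$ if $z\,|I_S(t,z)|>g/(8\kappa)$. Indices of the remaining types mispredict at most $g/4$ members of $S$ in total.

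*Case 3a: some $S\in\mathcal F$ has $|I_S(t,z)|\le Ct/m$ for all its heavy types.* Release $a_i$ at time $Ci$ only when $i$ belongs to a heavy type. The rate is $\lesssim\min\{1/m,1/C\}$.

Simulate $\mathcal A^*$ on $S$ for at most $i^*=\lceil4\lambda_S/g\rceil$ steps. For each unreleased action $a_i$, supply its prediction at time $Ci$. End the simulation early if its transcript becomes impossible. Partition $S$ by the simulated transcripts. Two transcripts that first differ at step $i$ are separated by time $Ci$, either by $a_i$ or by the public schedule.

At most $g/4$ members receive a wrong prediction, and at most $g/4$ have $T_h>i^*$. All other members reach their true leaves. The gain is therefore at least $g/2$. The cost is at most
$$C(\lambda_S+gi^*/4)=O(C\lambda_S)=O(Yg/\Delta).$$
Together with $1/m\lesssim g/\Delta$ and (7), this verifies (4) for $X=S$.

*Case 3b: every $S\in\mathcal F$ has a heavy type with $|I_S(t,z)|>Ct/m$.* One type $(t,z)$ serves at least $m/\kappa$ of these classes. By averaging, some $i\in[t,2t)$ belongs to $I_S(t,z)$ for
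$$j\gtrsim\max\{C,\ mg/(zt)\}$$
classes $S\in\mathcal F$. Put $\psi=jg/\Delta\le1$. Up to logarithmic factors $\psi$ equals $j/m$, so $\psi\gtrsim1/C$. Running $\mathcal A^*$ on these $j$ classes has gain at least $\psi\Delta$ and cost at most $4\psi\Lambda$.

Let $X$ be the union of all classes that have size less than $2G$ and at least $z$ members in $Z_i$. It contains these $j$ classes. By (7),
$$|X|\le\frac{2G|Z_i|}{z}\lesssim\frac{C^{5/2}G}{zt}\lesssim C^{5/2}\,\frac jm\cdot\frac Gg\lesssim\psi CB.$$
Lemma 4 gives a good plan. This exhausts the cases and proves Lemma 2. ∎
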